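\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\dd{\,\mathrm{d}}
\def\id{\mathrm{id}}
\def\TL{\mathrm{TL}}
\def\PTL{\mathrm{PTL}}
\def\BL{\mathrm{BL}}
\def\TV{\mathrm{TV}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{A Brenier Theorem for Rough Signals:\\
Optimal Maps for Partial Transport $\mathrm{L}^p$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transport $\mathrm L^p$ distances and their partial variants align two signals by
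transporting one graph onto the other. For sampled signals with equal weights, the
alignment can be chosen one-to-one. For continuous signals Brenier's theorem does not
apply, because a graph has low dimension. We show that the existence of an optimal map
depends on the smoothness of the signal. Let $1<p<\infty$, and let the source signal
carry an absolutely continuous measure. If its second differences are nondegenerate of
order $s$, where $1<s<\min(p,2)$, then the optimal plan is unique and induced by a map.
This holds for every target signal and all positive parameters, in any dimension and
with any number of channels. Gaussian Mat\'ern signals in this range satisfy the
condition almost surely. For them we also prove that the optimal plan is H\"older
stable under perturbations of both signals, for bounded data and a bounded source
density. The threshold $\min(p,2)$ is sharp when $p\ge2$, and for every $p>1$ in the
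case of time series: there, every nonconstant signal with that much smoothness splits
mass for some target.
\end{abstract}

\section{Introduction}

An elastic distance between signals returns a number together with an alignment, which
tells us which part of one signal corresponds to which part of the other. Registration,
linear embeddings and gradients are all computed from the alignment. One would like it
to be 1) unique, 2) a map between the two domains, and 3) stable under noise and
sampling. We study these properties for transport-based distances between continuous
multi-channel signals.

\textbf{Transport-Based Comparison of Signals.} The $\TL^p$ distance
\cite{gts,thorpe} lifts two measures to the graphs of signals $f,g:\Omega\subset\R^d\to
\R^k$ and solves a transport problem in $\R^{d+k}$. Liu et al.\ \cite{ptlp} introduced
the partial version $\PTL^p$ in order to recover correspondences between signals that
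match only in part. They prove that optimal plans exist, and that the empirical problem
has a one-to-one solution \cite[Theorem 3.1]{ptlp}; see \cite[Proposition 3.5]{thorpe}
for $\TL^p$. These results give no uniqueness, and no map in the continuum. Crook et
al.\ \cite[Sections 2.2 and 2.4]{crook} assume that optimal maps exist in order to build
a linear $\TL^p$ embedding. They point out that Brenier's theorem yields no natural
condition for this assumption, and that the comparison of their embedding with $\TL^p$
is only formal.

\textbf{Optimal Maps.} Optimal maps exist for strictly convex costs when the source has
a density \cite{brenier,gm96}, and there are analogous results for partial transport
\cite{cm,figalli}. For the quadratic cost, a measure admits a unique optimal map to
every target exactly when it charges no hypersurface that is the graph of a difference
of convex functions \cite{zajicek,gm96,gigli}; see \cite{bps} for this notion of
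regularity with other costs. When $k=1$ and $p=2$, our qualitative result can be deduced
from this criterion and Alexandrov's theorem, and we claim little novelty there. When
$k\ge2$, the graph of a Lipschitz signal meets every hypersurface in a set of zero area,
so Alexandrov's theorem gives no information. It is also known that transport between
convex curves can split mass \cite{gm00}, and that for fixed marginals a generic cost
has a unique optimal plan \cite{mr}.

\textbf{Stability of Optimal Maps.} H\"older stability is well developed for sources
with a density \cite{dm,mt,lm,openai}. Perturbations of both marginals, and estimates in
terms of the excess cost, are treated in \cite{cpp,ford}. The set where a potential is
nearly nondifferentiable is estimated in \cite{cdm}. We know of no earlier H\"older
estimate, valid for all bounded targets, for a source carried by a curve in $\R^3$.

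\textbf{Contributions.} We find that a small amount of roughness in the signal can take
the place of a density in $\R^{d+k}$. For $1<p<\infty$ and an absolutely continuous
measure on the source domain, we prove: 1) uniqueness and the existence of an optimal map
for $\PTL^p$ and $\TL^p$, whenever the source is rough of order $1<s<\min(p,2)$; 2) that
this conclusion is Baire generic below smoothness $\min(p,2)$, and fails for every
nonconstant signal of that smoothness if $p\ge2$ or $d=1$; and 3) H\"older stability
for Gaussian sources of order $1<s<\min(p,2)$, with bounded data and a bounded source
density. In the setting of 3), the matchings of \cite{ptlp} with a Lipschitz target
converge at a polynomial rate, and the embedding of \cite{crook} is bi-H\"older. The
H\"older exponents are not explicit.

\textbf{General Notations.} Throughout, $\Omega\subset\R^d$ is a closed cube,
$d,k\ge1$, $1<p<\infty$, and
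\[ q:=\min(p,2). \]
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. Balls $B(x,r)$ are
closed, $B_r=B(0,r)$ and $B=B_1\subset\R^d$. The second difference of $f$ is
$\Delta_h^2f(x)=f(x+h)+f(x-h)-2f(x)$, taken to be zero where it is undefined. The norm
$\|m\|_\BL$ of a signed measure is the supremum of $\int\zeta\dd m$ over
$1$-Lipschitz $\zeta$ with $|\zeta|\le1$. Constants $C$ may change from line to line.

\section{Background -- Partial Transport Between Signals}

\textbf{Partial Transport $\mathrm L^p$ Distances.} A signal is a pair $(f,\mu)$, where
$\mu$ is a finite positive measure on $\Omega$ and $f\in \mathrm L^p(\mu;\R^k)$. Put
$\hat f(x)=(x,f(x))$. For $\beta>0$, define on $\R^d\times\R^k$
\[ H(x,z)=\tfrac1\beta|x|^p+|z|^p,\qquad c(X,Y)=H(X-Y). \]
Let $\Pi_\le(\mu,\nu)$ be the set of positive measures on $\Omega^2$ whose marginals are
dominated by $\mu$ and $\nu$. For $0<\lambda<\infty$, following \cite{ptlp},
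\begin{equation}\label{eq:ptl}
\PTL^p_{\beta,\lambda}((f,\mu),(g,\nu))=\min_{\gamma\in\Pi_\le(\mu,\nu)}
\int c(\hat f(x),\hat g(y))\dd\gamma
+\lambda\big(\|\mu\|_\TV+\|\nu\|_\TV-2\|\gamma\|_\TV\big).
\end{equation}
By $\lambda=\infty$ we mean the problem $\TL^p_\beta$, in which the two masses are equal
and $\gamma$ has marginals exactly $\mu$ and $\nu$.

\textbf{Lifting.} Let $\hat\mu=\hat f_\#\mu$, $\hat\nu=\hat g_\#\nu$ and
$\hat\gamma=(\hat f\times\hat g)_\#\gamma$. The map $\gamma\mapsto\hat\gamma$ is a
cost-preserving bijection onto $\Pi_\le(\hat\mu,\hat\nu)$ \cite[Appendix C]{ptlp}. We use
two elementary facts. On bounded sets,
\begin{equation}\label{eq:H}
|H(Z')-H(Z)-\nabla H(Z)\cdot(Z'-Z)|\le C|Z'-Z|^q,
\qquad (\nabla H)^{-1}\text{ is H\"older continuous}.
\end{equation}
Both remain true if the Euclidean norms in $H$ are replaced by the $\ell^p$ norms used in
\cite{thorpe,crook}, and so do all our positive results.

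\section{Optimal Maps for Multi-Channel Signals}

\textbf{Monge Signals.} We ask for the full conclusion of Brenier's theorem, with no
assumption on the target.

\begin{definition}
A continuous $f:\Omega\to\R^k$ is a \emph{Monge signal} (for the exponent $p$) if the
following holds for every absolutely continuous $\mu$, every signal $(g,\nu)$, and all
$\beta\in(0,\infty)$, $\lambda\in(0,\infty]$. Problem \eqref{eq:ptl} has exactly one
optimal plan, and it has the form $(\id,T)_\#\mu_0$ with $\mu_0\le\mu$ and
$T:\Omega\to\Omega$ Borel.
\end{definition}

We put $T(x)=x$ where all the mass is destroyed. If $f$ and $g$ are both Monge signals
and both measures are absolutely continuous, then by symmetry $T$ is one-to-one on a set
of full $\mu_0$-measure.

\begin{definition}
Let $1<s<2$. A Lipschitz map $f$ from a closed cube or ball to $\R^k$ is
\emph{$s$-rough} if the following holds. For every bounded Borel $\R^k$-valued $w$ that
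has compact support in the interior and is not zero a.e., there is a sequence $h_n\to0$
such that
\[ \xi_n:=|h_n|^{-s}\Delta_{h_n}^2f\ \text{ is bounded in }\mathrm L^2,
\qquad \limsup_{n\to\infty}\int|w\cdot\xi_n|\dd x>0. \]
\end{definition}

Thus the second differences have order $|h|^s$, and no combination of the channels is
smoother on a set of positive measure.

\begin{theorem}\label{thm:main}
If $f$ is $s$-rough for some $1<s<\min(p,2)$, then $f$ is a Monge signal.
\end{theorem}

For example, if $f_0\in C^2$, $\eps\ne0$ and $1<s<q$, then
\begin{equation}\label{eq:dither}
f(x)=f_0(x)+\eps\sum_{n\ge1}(n!)^{-s}\big(\cos(j\,n!\,x_1)\big)_{j=1}^k
\end{equation}
is a Monge signal. Its graph is a $C^1$ submanifold of codimension $k$.

The idea of the proof is as follows. Restricted to the graph, a Kantorovich potential is
a maximum of functions of the form $a+b\cdot x+v\cdot f(x)$, up to errors of order $q$.
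If two values of $v$ are active on a set of positive measure, the maximum gains $|h|^s$
from the oscillations of $f$, whatever their sign. This is impossible, since second
differences average to $O(|h|^2)$ against a test function. Roughness plays a similar
role in the uniqueness of the derivative of a controlled rough path \cite{hp,fs}. The
proof is in Appendices \ref{app:plans} and \ref{app:rough}.

\textbf{The Smoothness Threshold.} The bound $\min(p,2)$ cannot be raised in general.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For $0\le t<\min(p,2)$, the Monge signals contain a dense $G_\delta$ subset of
the closure of $C^\infty(\Omega;\R^k)$ in the H\"older space $C^t(\Omega;\R^k)$.
\item[(ii)] No nonconstant $f\in C^{1,1}$ is a Monge signal.
\item[(iii)] If $p<2$, $f\in C^{1,p-1}$, and $Df$ is injective at some point, then $f$ is
not a Monge signal.
\end{enumerate}
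In (ii) and (iii), for every $\beta$ and $\lambda$ there are an absolutely continuous
$\mu$ and a target for which no optimal plan is induced by a map.
\end{theorem}

In particular, if $p\ge2$ or $d=1$, no nonconstant signal in $C^{1,q-1}$ is Monge. The
targets in (ii) and (iii) are tailored to $f$. The next statement shows that splitting
also occurs robustly for uniform measures.

\begin{proposition}\label{prop:open}
Let $k=1$, $p=2$, $\beta=1$, $\lambda=\infty$, and let $\mu=\nu$ be Lebesgue measure on
$[-1,1]$. For all $(f,g)$ in a $C^2$ neighborhood of $(x,\,y^2-y)$, no optimal plan is
induced by a map.
\end{proposition}

The negative results are proved in Appendix \ref{app:smooth}.

\textbf{Stability for Gaussian Signals.} A \emph{Mat\'ern field of smoothness $s$} is a
random map $G:\R^d\to\R^k$ whose coordinates are independent centered stationary Gaussian
fields with spectral density $(1+|\omega|^2)^{-s-d/2}$. We consider the restriction to
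$\Omega$ of
\begin{equation}\label{eq:gauss}
f=f_0+AG,\qquad f_0\in C^2(\R^d;\R^k),\quad A\in\R^{k\times k}\text{ invertible}.
\end{equation}
This covers correlated channels, and also arbitrarily small random perturbations of a
smooth signal.

\begin{theorem}\label{thm:gauss}
(i) Let $1<s<\min(p,2)$. There is $\alpha=\alpha(d,k,p,s)\in(0,1)$ such that, almost
surely, every $f$ of the form \eqref{eq:gauss} is a Monge signal with the following
property. For all $\beta,\lambda,R\in(0,\infty)$ there is $C<\infty$ such that
\[ \|\hat\gamma-\hat\gamma'\|_\BL\le C\Big(\PTL^1_{1,1}((f,\mu),(f',\mu'))
+\PTL^1_{1,1}((g,\nu),(g',\nu'))\Big)^\alpha . \]
Here $\mu$ is any measure with density at most $R$; $(g,\nu)$, $(f',\mu')$, $(g',\nu')$
are any signals with values and masses bounded by $R$; and $\gamma$, $\gamma'$ are
optimal in \eqref{eq:ptl} for the unprimed and the primed pair, respectively.

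(ii) Let $s>\min(p,2)$, and assume $p\ge2$ or $d\le k$. Then for each $f_0$ and $A$, the
signal \eqref{eq:gauss} is almost surely not a Monge signal.
\end{theorem}

For the quadratic cost, the theorem separates two standard models: Mat\'ern-$3/2$ signals
are Monge and Mat\'ern-$5/2$ signals are not. Part (i) is proved in Appendix
\ref{app:gauss}. We apply the qualitative result to the blow-ups of $G$ and iterate over
scales, in the manner of excess-decay arguments in elliptic regularity.

\section{Applications}

In the first two corollaries, $f$ and $\alpha$ are as in Theorem \ref{thm:gauss}(i). The
proofs are in Appendix \ref{app:appl}.

\subsection{Convergence of the Empirical Matching}

Divide $\Omega$ into $N$ congruent cubes $Q_i$ with centers $x_i$. Take any optimal
one-to-one partial matching for the empirical $\PTL^p_{\beta,\lambda}$ problem between
$f$ and $g$ on these centers. For $x\in Q_i$, let $T_N(x)=x_j$ if $i$ is matched to $j$,
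and $T_N(x)=x$ if $i$ is unmatched.

\begin{corollary}\label{cor:sample}
Let $g$ be Lipschitz, and let $T$ be the optimal map when $\mu=\nu$ is Lebesgue measure.
Then $\|T_N-T\|_{\mathrm L^1(\Omega)}\le CN^{-\alpha/d}$.
\end{corollary}

\subsection{The Linear Embedding}

Let $\mu$ be a probability measure with bounded density, and let $\lambda=\infty$. The
linear $\TL^p$ embedding with reference $(f,\mu)$ represents $(g,\nu)$ by
$\hat g\circ T\in\mathrm L^p(\mu;\R^{d+k})$, where $T$ is the optimal map.

\begin{corollary}\label{cor:linear}
Let $(g,\nu)$ and $(g',\nu')$ have unit mass and values bounded by $R$, and put
$\delta=\TL^p_\beta((g,\nu),(g',\nu'))$. Then, with $C$ independent of these two signals,
\[ \delta\le\int c(\hat g\circ T,\hat g'\circ T')\dd\mu\le C\delta^{\alpha/p}. \]
\end{corollary}

\subsection{Differentiability}

\begin{corollary}\label{cor:diff}
Let $f$ be a Monge signal, let $\mu$ be absolutely continuous, and let $g,\dot f,\dot g$
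be bounded Borel maps. With $\gamma$ the optimal plan,
\[ \frac{\mathrm d}{\mathrm dt}\Big|_{t=0}
\PTL^p_{\beta,\lambda}((f+t\dot f,\mu),(g+t\dot g,\nu))
=p\int|f(x)-g(y)|^{p-2}(f(x)-g(y))\cdot(\dot f(x)-\dot g(y))\dd\gamma . \]
\end{corollary}

\section{Conclusion}

A source signal that is rough of order $1<s<\min(p,2)$, with an absolutely continuous
measure, has a unique optimal $\PTL^p$ alignment with every target, and this alignment is
a map. For Mat\'ern sources and bounded data it is H\"older stable. Several cases remain
open. When $1<p<2$ and $d>k$, our results only place the threshold in $[p,2]$. We make no
claim for $p=1$, or for Gaussian signals with $s\le1$ or $s=\min(p,2)$. The exponent
$\alpha$ comes from a compactness argument, and we do not know its best value.

\appendix

\section{Notation}

Let $f$ be continuous, let $\beta>0$, and let $K\subset\R^{d+k}\times\R$ be compact and
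nonempty.
\begin{itemize}
\item For $i=(Y_i,t_i)\in K$, we put $\varphi_i(x)=t_i-c(\hat f(x),Y_i)$, and
$u=\max_{i\in K}\varphi_i$.
\item For $\eps\ge0$, we put $M_\eps(x)=\{Y_i: i\in K,\ \varphi_i(x)\ge u(x)-\eps\}$.
\item $f$ has property (U) if, for all $\beta$ and $K$, the set $M_0(x)$ is a singleton
for a.e.\ $x\in\Omega$.
\item $f$ has property (U$_\theta$), where $\theta>0$, if for all $\beta$, $K$ and
$\eps$ we have $\int_\Omega\diam M_\eps(x)\dd x\le C\eps^\theta$. Here $C$ may depend on
$f$, $\beta$ and the radius of a centered ball containing $K$.
\end{itemize}

\section{From Potentials to Plans}\label{app:plans}

This section reduces the theorems to (U) and (U$_\theta$). The reduction follows the
usual duality method; compare \cite{cm,cpp,ford}.

\begin{lemma}\label{lem:U}
A continuous $f$ with property {\rm(U)} is a Monge signal.
\end{lemma}

\begin{proof}
First let $\lambda<\infty$. No optimal plan charges $\{c>2\lambda\}$, since deleting that
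part lowers the cost. We may therefore discard the part of $\hat\nu$ outside a large
closed ball $\cB\subset\R^{d+k}$ that contains the graph of $f$.

As in \cite{cm}, add an isolated point $*$ to $\cB$, with $c(X,*)=c(*,Y)=\lambda$ and
$c(*,*)=0$. The problem becomes ordinary transport between
$\hat\mu+(\|\nu\|_\TV+1)\delta_*$ and $\hat\nu+(\|\mu\|_\TV+1)\delta_*$. Continuous
Kantorovich potentials $U,\psi$ exist \cite[Theorem 5.10]{villani}. Every plan charges
$(*,*)$, so we can normalize $U(*)=\psi(*)=0$. Then $U,\psi\le\lambda$. On $\cB$, replace
$\psi$ by $\max(\psi,-\lambda)$, and then $U$ by $\min_{Y\in\cB}(c(\cdot,Y)-\psi(Y))$.
Both steps preserve feasibility and do not decrease the potentials. The new pair is thus
optimal, and
\[ -\lambda\le U\le-\psi\le\lambda\quad\text{on }\cB. \]

Let $\hat\gamma\in\Pi_\le(\hat\mu,\hat\nu)$, and let $m_1,m_2$ be the unmatched parts of
$\hat\mu,\hat\nu$. The cost of $\hat\gamma$ exceeds
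$\int U\dd\hat\mu+\int\psi\dd\hat\nu$ by
\begin{equation}\label{eq:excess}
e=\int\big(c(X,Y)-U(X)-\psi(Y)\big)\dd\hat\gamma
+\int(\lambda-U)\dd m_1+\int(\lambda-\psi)\dd m_2 .
\end{equation}
Complete the plan by leaving the destroyed mass in place:
$\bar\gamma=\hat\gamma+(\id,\id)_\#m_1$. Its marginals are $\hat\mu$ and
$\hat\nu+m_1-m_2$. Since $c(X,X)-\psi(X)\le\lambda$,
\begin{equation}\label{eq:completed}
\int\big(c(X,Y)-U(X)-\psi(Y)\big)\dd\bar\gamma\le e .
\end{equation}
Take $K$ to be the graph of $\psi$. For a.e.\ $x$, let $\cT(\hat f(x))$ be the only
element of $M_0(x)$. This map is Borel because $M_0$ has a closed graph. If $\hat\gamma$
is optimal, then $e=0$, and \eqref{eq:completed} gives
$\bar\gamma=(\id,\cT)_\#\hat\mu$. Hence $\hat\gamma$ lies on the graph of $\cT$, and
$m_1-m_2=\cT_\#\hat\mu-\hat\nu$. By \eqref{eq:excess}, $m_1$ lives on $\{U=\lambda\}$ and
$m_2$ lives on $\{\psi=\lambda\}\subset\{U=-\lambda\}$. So $m_1$ is the positive part of
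$\cT_\#\hat\mu-\hat\nu$. This determines $\hat\gamma$.

Now let $\lambda=\infty$. If $g$ is bounded, choose $\cB$ to contain both graphs, and
choose a finite penalty larger than $\frac12\max_{\cB^2}c$. An optimal partial plan then
leaves no mass unmatched, because otherwise adding a multiple of $m_1\otimes m_2$ would
lower the cost. So the two problems have the same optimal plans. For general $g$, the
restriction of an optimal plan to $\{|g(y)|\le j\}$ is optimal between its own marginals,
and hence lies on a graph. Letting $j\to\infty$ shows that almost every conditional law
of $y$ given $x$ is a Dirac mass. Applying this to the average of two optimal plans gives
uniqueness.
\end{proof}

\begin{lemma}\label{lem:error}
Assume {\rm(U$_\theta$)} and put $\alpha=\theta/(1+\theta)$. Let $\lambda<\infty$, let
$\mu$ have density at most $R$, and let $(g,\nu)$ have values and mass bounded by $R$.
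Let $\hat\gamma_*$ be the optimal plan. Every $\hat\gamma\in\Pi_\le(\hat\mu,\hat\nu)$
with excess cost $e$ satisfies
\[ \int|Y-\cT(X)|\dd\bar\gamma+\|\hat\gamma-\hat\gamma_*\|_\BL\le Ce^\alpha, \]
where $C$ does not depend on $\mu$, $(g,\nu)$ or $\hat\gamma$.
\end{lemma}

\begin{proof}
We can use one ball $\cB$ for all the targets, and $|\psi|\le\lambda$. Thus $K$ and $e$
are uniformly bounded. By \eqref{eq:completed}, the pairs $(\hat f(x),Y)$ with
$Y\notin M_\eps(x)$ have $\bar\gamma$-mass at most $e/\eps$. The integral is therefore at
most $C(\eps^\theta+e/\eps)$. Take $\eps=e^{1/(1+\theta)}$.

It follows that $\|\bar\gamma-\bar\gamma_*\|_\BL\le Ce^\alpha$. Taking second marginals,
$m_1-m_2$ is within $Ce^\alpha$ of $m_{1*}-m_{2*}$. The function
$\zeta=(\lambda+U)/(2\lambda)$ is uniformly Lipschitz, takes values in $[0,1]$, and is at
most $(\lambda-\psi)/(2\lambda)$. By \eqref{eq:excess},
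\[ \|m_1-\zeta(m_1-m_2)\|_\TV\le\int(1-\zeta)\dd m_1+\int\zeta\dd m_2
\le\frac e{2\lambda}, \]
and likewise $m_{1*}=\zeta(m_{1*}-m_{2*})$. Hence $\|m_1-m_{1*}\|_\BL\le Ce^\alpha$. The
claim follows from $\hat\gamma=\bar\gamma-(\id,\id)_\#m_1$.
\end{proof}

\section{Rough Signals}\label{app:rough}

\begin{lemma}\label{lem:env}
Let $f$ be $s$-rough on a closed cube or ball $Q$, where $1<s<q$. Let $u:Q\to\R$ be
Lipschitz. Let $\cS\subset Q\times\R^d\times\R^k$ be compact, with nonempty fibers
$\cS(x)$. Suppose that for all $(x,b,v)\in\cS$ and $z\in Q$,
\begin{equation}\label{eq:support}
u(z)\ge u(x)+b\cdot(z-x)+v\cdot(f(z)-f(x))-L|z-x|^q .
\end{equation}
Then $\cS(x)$ is a singleton for a.e.\ $x$.
\end{lemma}

\begin{proof}
Let $v^+(x)$ and $v^-(x)$ be the lexicographically largest and smallest $v$ occurring in
$\cS(x)$. These are bounded Borel maps. Write $v^\pm=\bar v\pm w$. Adding
\eqref{eq:support} at $z=x+h$ and $z=x-h$ cancels $b$. Doing this for both $v^+$ and
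$v^-$ gives
\[ \Delta_h^2u\ge\bar v\cdot\Delta_h^2f+|w\cdot\Delta_h^2f|-2L|h|^q . \]
Suppose that $w$ is not zero a.e. Choose a smooth $\chi\ge0$, compactly supported in the
interior of $Q$, such that $\chi w$ is not zero a.e. Let $h_n$ and $\xi_n$ be given by
roughness for $\chi w$. Since $\int\chi\Delta_h^2u=\int u\Delta_h^2\chi=O(|h|^2)$,
\[ \int|\chi w\cdot\xi_n|\le C|h_n|^{q-s}-\int\chi\bar v\cdot\xi_n . \]
For a smooth test function $\phi$ we have
$\int\phi\cdot\xi_n=|h_n|^{-s}\int f\cdot\Delta^2_{h_n}\phi=O(|h_n|^{2-s})$. As $\xi_n$
is bounded in $\mathrm L^2$, it tends to zero weakly in $\mathrm L^2$. So the right side
above tends to zero, which contradicts roughness.

Hence $v$ is unique for a.e.\ $x$. At an interior point where $u$ and $f$ are
differentiable, \eqref{eq:support} gives $\nabla u(x)=b+Df(x)^\top v$. By Rademacher's
theorem, $b$ is also unique for a.e.\ $x$.
\end{proof}

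\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $\beta$ and $K$, let $\cS(x)=\{-\nabla H(\hat f(x)-Y):Y\in M_0(x)\}$. Since $f$ is
Lipschitz, $u$ is Lipschitz and \eqref{eq:H} gives \eqref{eq:support}. Lemma
\ref{lem:env} and the injectivity of $\nabla H$ give (U). Now apply Lemma \ref{lem:U}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
We first check that \eqref{eq:dither} is $s$-rough. Take $h_n=e_1/n!$. The term of index
$m$ contributes $O((m!/n!)^{2-s})$ to $\xi_n$ if $m<n$, and $O((n!/m!)^s)$ if $m>n$.
Therefore, uniformly where the second difference is defined,
\[ \xi_n=\eps\big((2\cos j-2)\cos(j\,n!\,x_1)\big)_{j=1}^k+o(1). \]
By the Riemann--Lebesgue lemma,
$\int|w\cdot\xi_n|^2\to\frac{\eps^2}2\sum_j(2\cos j-2)^2\int w_j^2>0$. Since
$w\cdot\xi_n$ is uniformly bounded, $f$ is $s$-rough. If $\max(t,1)<s<q$, the series
converges in $C^t$. So signals with (U) are dense in the space under consideration.

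For $m\in\mathbb N$, let $\mathcal F_m$ be the set of continuous $f$ such that
$|\{x:\diam M_0(x)\ge1/m\}|\ge1/m$ for some $\beta\in[1/m,m]$ and some $K$ in the
centered ball of radius $m$. Property (U) holds exactly outside
$\bigcup_m\mathcal F_m$. Let $f_n\in\mathcal F_m$ converge uniformly to $f$. Along a
subsequence, $\beta_n\to\beta$, and $K_n\to K$ in the Hausdorff metric. Limits of
maximizers are maximizers. So the exceptional set of $(f,\beta,K)$ contains the upper
limit of the exceptional sets of $(f_n,\beta_n,K_n)$, and has measure at least $1/m$.
Thus each $\mathcal F_m$ is closed, and Lemma \ref{lem:U} finishes the proof.
\end{proof}

\section{Gaussian Signals}\label{app:gauss}

In this section $1<s<q$.

\subsection{Blow-ups of the Field}

For $x\in\R^d$ and $0<r\le1$, define on $B$
\[ G_{x,r}(z)=r^{-s}\big(G(x+rz)-G(x)-rDG(x)z\big). \]
For $0\le r\le1$, put $S_r(\omega)=(r^2+|\omega|^2)^{-s-d/2}$. Let $F_r$ be the centered
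Gaussian field on $B$ with independent coordinates, each with covariance
\[ \int(e^{i\omega\cdot z}-1-i\omega\cdot z)
\overline{(e^{i\omega\cdot z'}-1-i\omega\cdot z')}\,S_r(\omega)\dd\omega . \]
The integral converges also for $r=0$, because $1<s<2$. By a change of variables,
$G_{x,r}$ has the law of $F_r$, and $(F_0)_{x,r}$ has the law of $F_0$ when
$B(x,r)\subset B$.

Given $F\in C(B;\R^k)$, we identify a triple $(a,b,v)\in\R\times\R^d\times\R^k$ with the
function $\ell(z)=a+b\cdot z+v\cdot F(z)$. Put
\[ \sigma(F)=\min\{\|\ell\|_\infty:|(a,b,v)|=1\}. \]
This is a continuous function of $F$.

\begin{lemma}\label{lem:field}
\begin{enumerate}
\item[(a)] $G$ and $F_r$ are a.s.\ $C^1$. Each moment of $\|F_r\|_\infty$ is bounded
uniformly in $r$, and $F_r\to F_0$ in law in $C(B;\R^k)$ as $r\to0$.
\item[(b)] $\sup_{0\le r\le1}\E\,\sigma(F_r)^{-1/4}<\infty$.
\item[(c)] Almost surely, $F_0$ and all the signals \eqref{eq:gauss} are $s$-rough.
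\item[(d)] Let $\Psi$ be a bounded Lipschitz function on $C(B;\R^k)$, and let
$0<\rho\le\frac12$. There is $c_0>0$ such that, for all points $x_j$, the sum
$Z_n=\sum_{j<n}\Psi(G_{x_j,\rho^j})$ satisfies
$\mathbb P(Z_n>\E Z_n+t)\le2e^{-c_0t^2/n}$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $S_r\le S_0$, we have $\E|DF_r(z)-DF_r(z')|^2\le C|z-z'|^{2s-2}$, and the same
bound holds for $G$. Kolmogorov's criterion gives the regularity, the moments and
tightness. The covariances converge by dominated convergence.

(b) Let $z_m=(m/k)e_1$ for $1\le m\le k$. Let $\Gamma$ be the $k\times k$ matrix with
rows $\Delta^2_{z_m}F_r(0)$. Then $\Gamma v=(\Delta^2_{z_m}\ell(0))_m$, so
$|v|\le C\|\Gamma^{-1}\|\,\|\ell\|_\infty$. Also
$|a|+|b|\le C(\|\ell\|_\infty+|v|\,\|F_r\|_\infty)$. Thus
\[ \sigma(F_r)^{-1}\le C(1+\|F_r\|_\infty)(1+\|\Gamma^{-1}\|). \]
The columns of $\Gamma$ are independent with a common covariance $\Sigma_r$. We have
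$\Sigma_r\ge\Sigma_1>0$, because $S_r\ge S_1$ and the functions
$\cos(\omega\cdot z_m)-1$ are linearly independent. Hence
$\|\Gamma^{-1}\|\le C\|\Gamma_0^{-1}\|$ for the standard Gaussian matrix
$\Gamma_0=\Sigma_r^{-1/2}\Gamma$. The norm of a row of $\Gamma_0^{-1}$ is the reciprocal
of the distance from one column to the span of the others. That distance has the law of
$|\mathcal N(0,1)|$. So $\E\|\Gamma_0^{-1}\|^{1/2}<\infty$, and Cauchy--Schwarz gives
(b).

(c) The field $\xi_t=t^{-s}\Delta^2_{te_1}G$ is stationary, and each coordinate has
covariance
\[ \int e^{i\omega\cdot x/t}(2\cos\omega_1-2)^2S_t(\omega)\dd\omega \]
at lag $x$. For $F_0$ the same formula holds with $S_0$ in place of $S_t$. As $t\to0$,
$(2\cos\omega_1-2)^2S_t$ converges in $\mathrm L^1$. So the variance tends to some
$\varsigma^2>0$, and by the Riemann--Lebesgue lemma the covariance tends to zero at each
$x\ne0$. Computing means and variances by dominated convergence, we find that
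$\int|\xi_t|^2$ converges in probability to a constant, and that
\[ \int_Q|v\cdot\xi_t|\to\sqrt{2/\pi}\,\varsigma|v||Q| \]
in probability, for each cube $Q$ in the domain and each $v\in\R^k$. Along a subsequence
these limits hold a.s.\ for all rational $Q$ and $v$. Approximating $w$ in $\mathrm L^2$
by step functions, we get $\int|w\cdot\xi_t|\to\sqrt{2/\pi}\,\varsigma\int|w|$ for all
$w\in\mathrm L^2$ at once. Adding $f_0$ changes $\xi_t$ by $O(t^{2-s})$, and the matrix
$A$ only replaces $w$ by $A^\top w$.

(d) A Cameron--Martin shift of $G$ has the form
$\phi(x)=\int e^{i\omega\cdot x}S_1(\omega)^{1/2}\zeta(\omega)\dd\omega$, and its norm is
$\|\zeta\|_2$. Let $\vartheta(t)=\min(t^{1-s},t^{2-s})$. Since
$\int\vartheta(r|\omega|)|\omega|^{-d}\dd\omega$ is a finite constant, Cauchy--Schwarz
gives
\[ \|\phi_{x,r}\|_\infty^2
\le C\Big(\int\vartheta(r|\omega|)|\omega|^{-d/2}|\zeta|\dd\omega\Big)^2
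\le C\int\vartheta(r|\omega|)|\zeta|^2\dd\omega . \]
As $\sup_t\sum_j\vartheta(\rho^jt)<\infty$, we get
$\sum_j\|\phi_{x_j,\rho^j}\|_\infty^2\le C\|\zeta\|_2^2$. Thus $Z_n$ is
$C\sqrt n$-Lipschitz along the Cameron--Martin space. By Gaussian concentration
\cite[Section 4.5]{bogachev}, a measurable function that is $L$-Lipschitz in this sense
exceeds its mean by $t$ with probability at most $2e^{-t^2/(2L^2)}$.
\end{proof}

\subsection{Contraction over One Scale}

Call a nonempty compact set $\cL$ of triples \emph{admissible} for $F$ if
$\|\ell\|_\infty\le1$ for all $\ell\in\cL$. Put $W=\max_{\ell\in\cL}\ell$. For
$\rho\ge0$ and $B(x,\rho)\subset B$, define
\[ \cL(x,\rho)=\{\ell\in\cL:\ell\ge W-\rho^2\text{ at some point of }B(x,\rho)\},
\qquad
J(x,\rho)=\max_{\ell,\ell'\in\cL(x,\rho)}\ \max_{B(x,\rho)}|\ell-\ell'| . \]
For $0<\rho\le1/(8\sqrt d)$ and $\sigma(F)>0$, let
\[ \kappa_\rho(F)=2\rho^{q-s}
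+\rho^{-s}\sup_{\cL\text{ admissible}}\fint_{B_{1/2}}J(x,\rho)\dd x . \]
If $\sigma(F)=0$, we replace the supremum by its trivial upper bound $2$.

\begin{lemma}\label{lem:kappa}
The function $\log\kappa_\rho$ is bounded and upper semicontinuous on $C(B;\R^k)$.
Moreover, $\E\log\kappa_\rho(F_0)\to-\infty$ as $\rho\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} Let $F^n\to F$ with $\sigma(F)>0$, let $\cL^n$ be admissible
for $F^n$, and let $\rho_n\to\rho\ge0$. The triples are eventually bounded. So along a
subsequence $\cL^n$ converges in the Hausdorff metric to a set $\cL$ admissible for $F$,
and $W^n\to W$ uniformly. For each $x$, every limit point of $\cL^n(x,\rho_n)$ lies in
$\cL(x,\rho)$. With the reverse Fatou lemma, this gives upper semicontinuity at $F$. If
$\sigma(F)=0$, then $\kappa_\rho(F)$ is the largest possible value. Boundedness is clear.

\emph{Step 2: the coefficient $v$.} Fix an $s$-rough $F\in C^1$ with $\sigma(F)>0$. By
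Lemma \ref{lem:field}, $F_0$ is a.s.\ of this kind. For $\tau\le\frac14$, let
$\osc(x,\tau)$ be the diameter of the set of coefficients $v$ in $\cL(x,\tau)$, and put
\[ \eta(\tau)=\sup_{\cL\text{ admissible}}\|\osc(\cdot,\tau)\|_{\mathrm L^2(B_{3/4})}
\le C/\sigma(F). \]
Lemma \ref{lem:env}, with $u=W$ and $L=0$, shows that $\osc(x,0)=0$ a.e.\ for each
admissible $\cL$. Step 1, with $F^n=F$ and $\rho_n\to0$, now gives $\eta(\tau)\to0$ as
$\tau\to0$.

\emph{Step 3: the affine part.} Fix $\cL$. Let $h=2\sqrt d\,\rho\le\frac14$, and let
$\ell_x\in\cL(x,0)$ be a Borel selection on $B$, with last coefficient $v(x)$. For
$x\in B_{3/4}$, define
\begin{align*}
\Lambda_\rho(x)&=\rho^{-s}\max_{z\in B(x,h)}|F(z)-F(x)-DF(x)(z-x)|,\\
m(x)&=\sum_{j=1}^d\sum_\pm(W-\ell_x)(x\pm he_j)
=\sum_{j=1}^d\big(\Delta^2_{he_j}W(x)-v(x)\cdot\Delta^2_{he_j}F(x)\big).
\end{align*}
Each term of the first sum for $m$ is nonnegative. Let $\ell\in\cL(x,\rho)$ and
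$\phi=\ell-\ell_x$. On $B(x,h)$, the function $\phi$ differs from its first-order Taylor
polynomial at $x$ by at most $E:=\rho^s\Lambda_\rho(x)\osc(x,\rho)$. We have
$\phi(x)\le0$, while $\phi\ge-\rho^2$ at some point of $B(x,\rho)$. Hence
\[ |\phi(x)|\le\rho^2+\rho|\nabla\phi(x)|+E . \]
Choose $j$ and a sign with $\pm he_j\cdot\nabla\phi(x)\ge2\rho|\nabla\phi(x)|$. Then
\[ m(x)\ge\phi(x\pm he_j)\ge\rho|\nabla\phi(x)|-\rho^2-2E . \]
Combining these bounds gives $\max_{B(x,\rho)}|\phi|\le2m(x)+3\rho^2+6E$. Therefore
\begin{equation}\label{eq:J}
J(x,\rho)\le4m(x)+6\rho^2+12\rho^s\Lambda_\rho(x)\osc(x,\rho).
\end{equation}

\emph{Step 4: integration.} Let $\chi$ be a smooth cutoff, equal to $1$ on $B_{1/2}$ and
supported in $B_{3/4}$. For $\rho\le\tau\le\frac14$, let $v_\tau$ be a mollification of
$v$ at radius $\tau$. Then $|v-v_\tau|\le\osc(\cdot,\tau)$ on $B_{3/4}$, and
$\|\chi v_\tau\|_{C^2}\le C\tau^{-2}/\sigma(F)$. In $\int\chi m$, write
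$v=v_\tau+(v-v_\tau)$. Move the second differences onto $\chi$ and $\chi v_\tau$, and use
$|\Delta^2_{he_j}F|\le2\rho^s\Lambda_\rho$ in the remaining term. Since $|W|\le1$,
\[ \int\chi m\le C\rho^2\tau^{-2}\Big(1+\frac{\|F\|_\infty}{\sigma(F)}\Big)
+C\rho^s\|\Lambda_\rho\|_2\,\eta(\tau), \]
where $\|\cdot\|_2$ is the norm of $\mathrm L^2(B_{3/4})$. With \eqref{eq:J}, this gives
\[ \kappa_\rho(F)\le2\rho^{q-s}
+C\rho^{2-s}\tau^{-2}\Big(1+\frac{\|F\|_\infty}{\sigma(F)}\Big)
+C\|\Lambda_\rho\|_2\,\eta(\tau). \]
Take $F=F_0$. Letting $\rho\to0$ and then $\tau\to0$ shows that
$\kappa_\rho(F_0)/(1+\|\Lambda_\rho\|_2)\to0$ a.s. Taking $\tau=\frac14$ bounds this
ratio by $C(1+\|F_0\|_\infty)(1+\sigma(F_0)^{-1})$, whose logarithm is integrable by
Lemma \ref{lem:field}. By Fatou's lemma, the expected logarithm of the ratio tends to
$-\infty$. Finally, $\Lambda_\rho(x)=(2\sqrt d)^s\|(F_0)_{x,h}\|_\infty$, so
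$\E\|\Lambda_\rho\|_2^2$ is finite and independent of $\rho$.
\end{proof}

\subsection{Iteration over Scales}

\begin{proposition}\label{prop:Utheta}
There is $\theta=\theta(d,k,p,s)>0$ such that, almost surely, every signal
\eqref{eq:gauss} has property {\rm(U$_\theta$)}.
\end{proposition}

\begin{proof}
Fix $\rho$ with $\E\log\kappa_\rho(F_0)<-3$. A bounded upper semicontinuous function is a
decreasing limit of bounded Lipschitz functions. So there is a bounded Lipschitz
$\Psi\ge\log\kappa_\rho$ with $\E\Psi(F_0)<-3$.

\emph{Step 1: an event that depends only on $G$.} Independently of $G$, choose $x_0$
uniformly in the $1$-neighborhood of $\Omega$, and then $x_{j+1}$ uniformly in
$B(x_j,\rho^j/2)$. The increment $x_n-x_0$ is independent of $x_0$ and has length at most
$1$. So the density of $x_n$ on $\Omega$ is a positive constant independent of $n$. Let
\[ Z_n=\sum_{j<n}\Psi(G_{x_j,\rho^j}),\qquad
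\mathcal E_n=\{Z_n>-2n\}\cup\{\sigma(G_{x_n,\rho^n})<e^{-n/2}\}. \]
Given the walk, the mean of $Z_n$ is $\sum_{j<n}\E\Psi(F_{\rho^j})\le-3n+C$, by Lemma
\ref{lem:field}(a). Parts (b) and (d) give $\mathbb P(\mathcal E_n)\le Ce^{-2c_1n}$ for
some $c_1=c_1(d,k,p,s)\in(0,1)$. By Markov's inequality and the Borel--Cantelli lemma,
for almost every $G$,
\begin{equation}\label{eq:good}
\mathbb P(\mathcal E_n\mid G)\le C_Ge^{-c_1n}\quad\text{for all }n .
\end{equation}
Fix such a $G$, and then any $f_0$, $A$, $\beta$ and $K$.

\emph{Step 2: the recursion.} Let $x$ lie within distance $2$ of $\Omega$, and let
$r\le1$. For $i\in K$, put $(b_i,v_i)=-\nabla H(\hat f(x)-Y_i)$ and
\begin{equation}\label{eq:elli}
\ell_i(z)=\varphi_i(x)+r\big(b_i+Df(x)^\top v_i\big)\cdot z
+r^s(A^\top v_i)\cdot G_{x,r}(z).
\end{equation}
By \eqref{eq:H} and $f_0\in C^2$, we have $|\varphi_i(x+rz)-\ell_i(z)|\le Lr^q$ on $B$.
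Here $L$ depends only on $f_0,A,G,\beta$ and a bound for $K$. Let $L'=(2L+1)\rho^{-2}$.
Let $I(x,r)$ be the compact set of $i\in K$ such that $\varphi_i\ge u-r^q$ at some point
of $B(x,r)$. Define
\[ V(x,r)=L'r^q+\max_{i,j\in I(x,r)}\ \max_{B(x,r)}|\varphi_i-\varphi_j|,
\qquad\Theta(x,r)=r^{-s}V(x,r). \]
Write $V=V(x,r)$. Then $\|\ell_i-\ell_j\|_\infty\le V$ for $i,j\in I(x,r)$. So, for a
fixed $i_0\in I(x,r)$, the set $\cL=\{(\ell_i-\ell_{i_0})/V:i\in I(x,r)\}$ is admissible
for $G_{x,r}$.

Let $|z|\le\frac12$ and $i\in I(x+rz,\rho r)$. Then $i\in I(x,r)$. At some point of
$B(z,\rho)$ we have $\ell_i\ge\ell_j-(2L+1)r^q\ge\ell_j-\rho^2V$ for all $j$. Hence the
element of $\cL$ with index $i$ lies in $\cL(z,\rho)$. It follows that
\[ V(x+rz,\rho r)\le L'\rho^qr^q+2Lr^q+VJ(z,\rho)\le V\big(2\rho^q+J(z,\rho)\big). \]
Dividing by $(\rho r)^s$ and averaging over $z$, we obtain
\begin{equation}\label{eq:rec}
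\fint_{B(x,r/2)}\Theta(x',\rho r)\dd x'\le\kappa_\rho(G_{x,r})\,\Theta(x,r).
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:rec}, $e^{-Z_n}\Theta(x_n,\rho^n)$ is a
nonnegative supermartingale for the walk. Its initial value is bounded. So it exceeds
$e^n$ with probability at most $Ce^{-n}$. Together with \eqref{eq:good}, this shows that
for $r=\rho^n$,
\[ \Theta(x,r)\le e^{-n}\quad\text{and}\quad\sigma(G_{x,r})\ge e^{-n/2} \]
for all $x\in\Omega$ outside a set of measure $Ce^{-c_1n}$. For such $x$ and
$i,j\in I(x,r)$, the triple of $\ell_i-\ell_j$ has norm at most $r^se^{-n/2}$. By
\eqref{eq:elli} and $s>1$, we get $|(b_i,v_i)-(b_j,v_j)|\le Ce^{-n/2}$. By \eqref{eq:H},
$\diam M_{r^q}(x)\le Ce^{-c_2n}$, with $c_2=c_2(p)>0$. On the remaining set the diameter
is bounded. Hence
\[ \int_\Omega\diam M_{\rho^{nq}}(x)\dd x\le Ce^{-\min(c_1,c_2)n}. \]
Since $M_\eps$ increases with $\eps$, this is (U$_\theta$) with
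$\theta=\min(c_1,c_2)/(q\log(1/\rho))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(i)]
The Monge property follows from Lemma \ref{lem:field}(c) and Theorem \ref{thm:main}. Let
$\delta$ be the sum of the two $\PTL^1_{1,1}$ distances. Disintegrating their optimal
plans gives sub-Markov kernels $P_1,P_2$ with $\hat\mu'P_1\le\hat\mu$ and
$\hat\nu'P_2\le\hat\nu$. Their total displacement plus lost mass is at most $\delta$.
Apply $P_1\otimes P_2$ to $\hat\gamma'$. This gives
$\tilde\gamma\in\Pi_\le(\hat\mu,\hat\nu)$ with
$\|\tilde\gamma-\hat\gamma'\|_\BL\le\delta$.

Up to a term independent of the plan, the objective is the integral of $c-2\lambda$,
which is bounded and Lipschitz on the relevant ball. So this integral changes by at most
$C\delta$ in passing from $\hat\gamma'$ to $\tilde\gamma$. The same construction in the
reverse direction shows that its minima in the two problems differ by at most $C\delta$.
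Thus $\tilde\gamma$ has excess cost at most $C\delta$. Proposition \ref{prop:Utheta} and
Lemma \ref{lem:error} give $\|\tilde\gamma-\hat\gamma\|_\BL\le C\delta^\alpha$. Since
$\delta$ is bounded, the theorem follows.
\end{proof}

\section{Smooth Signals}\label{app:smooth}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Choose an interior point $x_0$ and $v\in\R^k$ with $Df(x_0)^\top v\ne0$. Put
\[ P(x)=(-Df(x)^\top v,\,v),\qquad\mathbf n(x)=(\nabla H)^{-1}(P(x)),\qquad
Y_\pm(x)=\hat f(x)\mp t\,\mathbf n(x). \]
Both blocks of $\mathbf n(x_0)$ are nonzero. So $H$ is smooth and uniformly convex near
$\pm\mathbf n(x_0)$, and $\mathbf n$ is Lipschitz near $x_0$. Also
$|P(x)\cdot(\hat f(z)-\hat f(x))|\le C|z-x|^2$. By homogeneity of $H$, for $x,z$ in a
small enough cube $Q\ni x_0$, depending on $t>0$,
\[ c(\hat f(z),Y_\pm(x))-c(\hat f(x),Y_\pm(x))\ge(at^{p-2}-Ct^{p-1})|z-x|^2 . \]
Here $a,C>0$ do not depend on $t$. Fix $t$ so small that this coefficient is positive,
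that $H(t\mathbf n)<2\lambda$, and that the spatial parts $y_\pm$ of $Y_\pm$ are
injective near $x_0$ with values in $\Omega$. Shrink $Q$ so that $y_+(Q)$ and $y_-(Q)$
are disjoint.

Let $\mu$ be Lebesgue measure on $Q$. Then
$\hat\nu=\frac12(Y_{+\#}\mu+Y_{-\#}\mu)$ is the lift of a signal. Each $Y_\pm(x)$ has
$\hat f(x)$ as its unique cheapest partner, at a cost below $2\lambda$. Matching all of
$\hat\nu$ in this way is admissible, and is therefore the only optimal plan. It splits
every source point into two halves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(iii)]
Let $Df$ be injective at $x_0$, which we may take to be interior. Fix
$\mathbf n\in\R^{d+k}$ with both blocks nonzero. Put $Y_0=\hat f(x_0)-t\mathbf n$ and
$U(x)=c(\hat f(x),Y_0)$. On a small enough cube $Q\ni x_0$, depending on $t>0$, we have
$|\nabla U|\le Ct^{p-1}$ and
\[ U(z)-U(x)\le\nabla U(x)\cdot(z-x)+Ct^{p-1}|z-x|^p+C_t|z-x|^2 . \]
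Let $v=Df(Df^\top Df)^{-1}\nabla U$, so that $Df^\top v=\nabla U$ and
$|v|\le Ct^{p-1}$. Define $g$ on $Q$ by $p|f-g|^{p-2}(f-g)=v$. By convexity of
$|\cdot|^p$,
\[ c(\hat f(z),\hat g(x))-c(\hat f(x),\hat g(x))
\ge\nabla U(x)\cdot(z-x)+(\beta^{-1}-Ct^{p-1})|z-x|^p . \]
Take $t$ small and then $Q$ small. Since $p<2$, the left side then exceeds $U(z)-U(x)$
for $z\ne x$. We can also arrange that the spatial part $y_0$ of $Y_0$ lies in
$\Omega\setminus Q$. Extend $g$ by $\hat g(y_0)=Y_0$.

Let $\mu$ be Lebesgue measure on $Q$, and $\nu=\frac12\mu+\frac12|Q|\delta_{y_0}$. Put
$\psi(y_0)=0$ and $\psi(x)=c(\hat f(x),\hat g(x))-U(x)$ on $Q$. The potentials $U,\psi$
are feasible. They are $O(t^p)$, hence smaller than $\lambda$ for small $t$. The plan
that sends half of each $x$ to $x$ and half to $y_0$ makes \eqref{eq:excess} vanish, so
it is optimal. Every optimal plan must then match all the mass, and must serve
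$y=x\in Q$ only from $x$. So it equals this plan.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(ii)]
If $s>q$, Kolmogorov's criterion gives $f\in C^{1,q-1}(\Omega)$ a.s. At a fixed point,
$Df$ is a nondegenerate Gaussian matrix. It is a.s.\ nonzero, and a.s.\ injective if
$d\le k$. Apply Theorem \ref{thm:sharp}(ii) if $p\ge2$, and (iii) if $p<2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:open}]
Optimal plans maximize the integral of $\Phi(x,y)=xy+f(x)g(y)$. For the central pair,
$\Phi=xy^2$. Its unique optimal plan $\gamma_0$ couples $x$ and $y^2$ monotonically, and
has support $V=\{|y|=(x+1)/2\}$. As $(f,g)$ tends to the central pair, optimal plans
converge weakly to $\gamma_0$. By cyclical monotonicity, a limit point $(x,y)$ of their
supports satisfies $(x-x')(y^2-y'^2)\ge0$ for all $(x',y')\in V$. So it lies in $V$.

In a small neighborhood we may therefore assume the following. The support of each
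optimal plan is uniformly close to $V$, and has $|y|\ge\frac1{10}$ over
$[-\frac34,\frac34]$. Also $\pm\Phi_{xy}\ge\frac1{10}$ where $\pm y\ge\frac1{10}$, and
$|\Phi_{xx}|<\frac1{20}$. In particular, over $[-\frac34,\frac34]$ the upper branch of
the support is nondecreasing and the lower branch is nonincreasing.

Suppose that such a plan is induced by $T$. Let $I=[-\frac12,\frac12]$ and
$E_\pm=\{x\in I:\pm T(x)>0\}$. By weak convergence we may assume that each of $E_\pm$ has
positive measure in both halves of $I$. The branches are monotone and $T$ preserves
Lebesgue measure. So $T(x')-T(x)=\pm|E_\pm\cap[x,x']|$ for a.e.\ $x<x'$ in $E_\pm$. Thus
$T$ agrees a.e.\ on $E_\pm$ with a Lipschitz function $y_\pm$ on $I$ that has
$y_\pm'=\pm1_{E_\pm}$.

Take Lipschitz potentials with $u(x)+\psi(y)\ge\Phi(x,y)$ and equality on the support.
Put $u_\pm(x)=\Phi(x,y_\pm(x))-\psi(y_\pm(x))$. Then $u_\pm\le u$, with equality a.e.\ on
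$E_\pm$. We have $u_\pm'=\Phi_x(x,y_\pm)$ a.e. On $E_\pm$ this follows from $u_\pm'=u'$,
and elsewhere from $y_\pm'=0$. Hence $w=u_+-u_-$ is $C^{1,1}$, and
\[ w''=\Phi_{xx}(x,y_+)-\Phi_{xx}(x,y_-)+\Phi_{xy}(x,y_+)1_{E_+}
+\Phi_{xy}(x,y_-)1_{E_-} . \]
So $\pm w\ge0$ and $\pm w''>0$ a.e.\ on $E_\pm$. It follows that $w^2$ is convex and that
$\{w=0\}$ is a null set. Thus $w$ has at most one zero. It then has a strict sign on an
open half of $I$, where one of $E_\pm$ must be null. This is a contradiction.
\end{proof}

\section{Proofs of the Applications}\label{app:appl}

For bounded signals, the case $\lambda=\infty$ is equivalent to a large finite $\lambda$,
as in the proof of Lemma \ref{lem:U}. So Lemma \ref{lem:error} applies to it as well. By
the same proof, $T$ is the spatial part of $\cT\circ\hat f$.

\begin{proof}[Proof of Corollary \ref{cor:sample}]
For each matched pair $(i,j)$, spread the mass $|Q_i|$ uniformly over $Q_i\times Q_j$.
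This gives a plan for the continuum problem. The cost varies by $O(N^{-1/d})$ on each
$Q_i\times Q_j$, and every continuum plan induces a discrete plan. So our plan has excess
cost $O(N^{-1/d})$. Its completion sends $x$ to within $O(N^{-1/d})$ of $T_N(x)$. Apply
Lemma \ref{lem:error}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
The lower bound holds because $(T,T')_\#\mu$ couples $\nu$ and $\nu'$. For the upper
bound, let $x$ have law $\mu$, and put $Y'=\hat g'(T'(x))$. Using an optimal coupling of
$\hat\nu'$ and $\hat\nu$, draw $Y$ of law $\hat\nu$ with $\E|Y-Y'|\le C\delta^{1/p}$.
Since $c$ is Lipschitz, the optimal costs from $\hat\mu$ to the two targets differ by at
most $C\delta^{1/p}$. So the law of $(\hat f(x),Y)$ has excess cost at most
$C\delta^{1/p}$. Lemma \ref{lem:error} and the triangle inequality give
$\E|Y'-\hat g(T(x))|\le C\delta^{\alpha/p}$. Finally, $c(Y,Y')\le C|Y-Y'|$ on bounded
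sets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:diff}]
The set of admissible plans is weakly compact, and their marginals are dominated by $\mu$
and $\nu$. By Lusin's theorem, the objective and its derivative in $t$ are therefore
jointly continuous in $(t,\gamma)$. The minimizer at $t=0$ is unique. By Danskin's
theorem \cite{danskin}, the derivative of the minimum is the derivative of the objective
at that minimizer.
\end{proof}

\end{document}
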